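# On the Price of Greed for Standard Reward Functions of the Restless Multi-armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study a user who senses $k$ of $n$ identical, positively correlated two-state Markov channels per slot and earns a *standard* reward in the sense of Liu, Wang and Chen. The greedy policy is known to be optimal under conditions on the discount factor or the channels. We ask how much it can lose without such conditions. For channels started in equilibrium, we prove that no policy earns more than $(1+\frac1{2k})\,k^k/k!$ times the greedy reward, whatever the standard reward, the number of channels, the transition probabilities, the horizon and the discount factor. The same holds for the average reward from any initial belief, and the constant cannot be lowered below $k^k/k!$. If the reward requires $r$ good channels, the worst ratio is $k^r/(k(k-1)\cdots(k-r+1))$, up to the factor $1+\frac1{2k}$. If the slots may be weighted arbitrarily, we find the exact worst ratio for every standard reward. Three models from cognitive radio networks illustrate the results.

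## I. Introduction

A user faces $n$ independent channels, each switching between a good and a bad state according to the same Markov chain. In every slot the user senses $k$ channels and is rewarded according to their states. The greedy policy senses the $k$ channels most likely to be good. Liu, Wang and Chen [1] introduced the class of *standard* rewards for this restless bandit problem. It contains the number of good channels, the indicator that at least one is good, and the indicator that all are good.

Earlier work on the greedy policy follows two directions. The first seeks conditions for exact optimality. For positively correlated channels and the linear reward, greedy is optimal when $k=1$ [2] and for every $k$ [3]. For standard rewards, [1] gives a sufficient condition comparing the discount factor with the ratio of the smallest to the largest slope of the reward. Later conditions also involve this ratio [5], [6], which can be exponentially small in $k$. Counterexamples to optimality are reported in [4], [6], with gaps below $10^{-3}$.

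The second direction bounds performance. Throughput bounds for the greedy policy appear in [7], [8], and greedy can lose a factor of order $n$ on non-identical arms [9]. These results concern additive rewards. We are not aware of any work on the question that joins the two directions: *how much can greedy lose for a standard reward?*

Our method is to compare distributions slot by slot. We find a number $\rho_t$ such that the number of good sensed channels in slot $t$ is stochastically at most $\mathrm{Poi}(k\rho_t)$ under every policy, and at least $\mathrm{Bin}(k,\rho_t/(1+\rho_t))$ under greedy. The first bound uses the representation of a two-state chain by Poisson intervals, found in Forsström, Gantert and Steif [10] and rooted in Kendall's work on renewal sequences [11]. The second starts from the idea of [7], [8] that greedy returns to a bad channel only after about $n/k$ slots. Rounding $n/k$ down would cost a factor exponential in $k$, so we prove a lemma that avoids the rounding.

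The paper makes three contributions.

- We show that the worst ratio of optimal to greedy reward over all standard rewards lies between $k^k/k!$ and $(1+\frac1{2k})k^k/k!$. A fixed discount factor $\beta$ reduces the lower bound by at most a factor $\beta^2$.
- For each standard reward, we give a one-variable formula that bounds this ratio. The formula is exact when arbitrary slot weights are allowed.
- We show that greedy earns at least $2k/(2k+1)$ of the optimum when one good channel suffices, at least $k/(k+m)$ when $m$ channels can be used, and at least $0.618$ for every concave reward.

The finite-horizon results assume that the channels start in equilibrium. The average-reward results hold for every initial belief.

Section II formulates the problem, and Section III proves the two stochastic bounds. Section IV contains the main theorem. Section V treats three applications, and Section VI concludes.

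## II. Problem Formulation

Let $1\le k<n$. The state $S_i(t)$ of channel $i$ is $1$ (good) or $0$ (bad). The channels are independent Markov chains with common transition probabilities satisfying $0<p_{01}\le p_{11}<1$. Put
$$\lambda=p_{11}-p_{01},\qquad \omega_0=\frac{p_{01}}{1-\lambda},\qquad \gamma=\frac{\omega_0}{1-\omega_0}.$$
Thus $\omega_0\in[p_{01},p_{11}]$ is the stationary probability of the good state, and $p_{10}=(1-\lambda)(1-\omega_0)$. We use the convention $\lambda^0=1$.

A policy $\pi$, possibly randomized, selects $k$ channels in each slot on the basis of past observations. Given those observations, the current states are independent, and channel $i$ is good with a probability $\omega_i(t)$ called its belief. The next belief is $p_{11}$ for a channel sensed good, $p_{01}$ for one sensed bad, and $\tau(\omega_i(t))$ for one not sensed, where
$$\tau^u(\omega)=\omega_0+\lambda^u(\omega-\omega_0).$$
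The *equilibrium start* is $\omega_i(1)=\omega_0$ for all $i$. It describes a user with no initial information.

The greedy policy $g$ senses the $k$ channels with the largest beliefs. Tie-breaking does not affect the law of its rewards, so we assume that it always keeps a channel just sensed good.

**Definition 1** ([1])**.** The expected slot reward $F(\omega_1,\dots,\omega_k)$, as a function of the beliefs of the sensed channels, is *standard* if it is symmetric, affine in each variable and nondecreasing.

Since we study ratios, we assume that $F\ge0$ and $F\not\equiv0$. Let $f(j)$ be the value of $F$ at a point with $j$ ones and $k-j$ zeros, and set $f(j)=f(k)$ for $j>k$. Then $f$ is nondecreasing. Expanding $F$ in each variable shows that the expected reward in slot $t$ is
$$R^\pi_t=\mathbb E f(X^\pi_t),$$
where $X_t^\pi$ is the number of good channels sensed in that slot.

**Definition 2.** For $0<\beta\le1$, the discounted and average *prices of greed* are
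$$P_\beta(F)=\sup\frac{\sum_{t=1}^T\beta^{t-1}R_t^\pi}{\sum_{t=1}^T\beta^{t-1}R_t^g},\qquad
P_{\rm av}(F)=\sup\frac{\limsup_{T}\frac1T\sum_{t=1}^TR^\pi_t}{\limsup_{T}\frac1T\sum_{t=1}^TR^g_t}.$$
Both suprema are over $n,p_{01},p_{11}$ and $\pi$. The first is also over $T$, with the equilibrium start. The second is also over all initial beliefs in $[0,1]^n$.

We write $X\preceq Y$ if $\Pr(X\ge j)\le\Pr(Y\ge j)$ for all $j$.

## III. Number of Good Sensed Channels

Write $n=qk+s$ with $q\ge1$ and $0\le s<k$, and let $\sigma=s/k$. Define
$$\rho_t=\frac\gamma k\sum_{l=1}^{\min(n,kt)}\lambda^{\lceil l/k\rceil-1}
=\begin{cases}\gamma(1+\lambda+\dots+\lambda^{t-1}),&t\le q,\\ \gamma(1+\lambda+\dots+\lambda^{q-1}+\sigma\lambda^q),&t>q.\end{cases}\tag{1}$$
This sequence is nondecreasing and starts at $\gamma$. We denote its final value by $\rho_\infty$ and put $\theta_t=\rho_t/(1+\rho_t)$ for $t\le\infty$.

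### A. Feature of an Arbitrary Policy

Let $\nu(u)=\ln(1+\gamma\lambda^u)$ for integers $u\ge0$. This sequence tends to $0$. It is convex because
$$(1+\gamma\lambda^u)(1+\gamma\lambda^{u+2})-(1+\gamma\lambda^{u+1})^2=\gamma\lambda^u(1-\lambda)^2\ge0.$$
To each integer interval $I=[a,a+u]$ attach an independent Poisson variable $N_I$ with mean $\nu(u)-2\nu(u+1)+\nu(u+2)$. Telescoping twice gives
$$\sum_{I\supseteq[x,y]}\mathbb EN_I=\nu(y-x)\qquad(x\le y).\tag{2}$$
The following representation is known [10]. We include its short proof.

**Lemma 1** (representation)**.** *Let $S(t)=1$ if $N_I>0$ for some $I\ni t$, and $S(t)=0$ otherwise. Then $S$ has the law of a stationary channel.*

*Proof.* Take $t_1<\dots<t_j$ and classify the intervals meeting these points by the first point they contain. By (2), their total mean is $\nu(0)+\sum_{i\ge2}[\nu(0)-\nu(t_i-t_{i-1})]$. Hence
$$\Pr\big(S(t_1)=\dots=S(t_j)=0\big)=\frac1{1+\gamma}\prod_{i\ge2}\frac{1+\gamma\lambda^{t_i-t_{i-1}}}{1+\gamma}=(1-\omega_0)\prod_{i\ge2}\big(1-\tau^{t_i-t_{i-1}}(0)\big).$$
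The stationary chain gives the same probabilities, and by inclusion–exclusion they determine the law. ∎

**Lemma 2** (Poisson bound)**.** *From the equilibrium start, $X^\pi_t\preceq\mathrm{Poi}(k\rho_t)$ for every $\pi$ and $t$.*

*Proof.* Fix $t$, and generate each channel $i$ from its own family $(N_{i,I})_I$. Say that the pair $(i,I)$ is *exposed* in slot $u$ if $u$ is the first slot of $I$ in which $i$ is sensed. Let $\mathcal G_u$ be generated by the policy's own randomness and by the pairs exposed up to slot $u$, together with their values. The observations up to slot $u$ are $\mathcal G_u$-measurable, and hence so is the set of pairs exposed in slot $u+1$.

A fixed sequence of actions in slots $1,\dots,u$ exposes a fixed set of pairs. Whether the policy follows that sequence depends only on the values of those pairs and on its own randomness. Therefore, given $\mathcal G_u$, the unexposed variables are independent and have their original laws.

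For $u\le t$, let $Z_u$ be the sum of $N_{i,I}$ over the pairs exposed in slot $u$ with $t\in I$. Let $\mu_u$ be the sum of their means. Then $\mu_u$ is $\mathcal G_{u-1}$-measurable, and given $\mathcal G_{u-1}$ the law of $Z_u$ is $\mathrm{Poi}(\mu_u)$. Each channel $i$ sensed good in slot $t$ has an exposed pair with $t\in I$ and $N_{i,I}>0$. Thus
$$X^\pi_t\le Z_1+\dots+Z_t.$$

For a channel $i$ sensed at least once by slot $t$, let $u_i\le t$ be the last slot in which it is sensed. Any of its exposed intervals that contains $t$ contains $[u_i,t]$. There are at most $\min(n,kt)$ such channels, and at most $k$ share a value of $u_i$. So on every sample path, by (1) and (2),
$$\sum_{u\le t}\mu_u\le\sum_i\nu(t-u_i)\le\gamma\sum_i\lambda^{t-u_i}\le k\rho_t .$$

Let $Z_{t+1}$ be conditionally Poisson with mean $\mu_{t+1}=k\rho_t-\sum_{u\le t}\mu_u$. For $z\in[0,1]$, the products $\prod_{u\le j}z^{Z_u}e^{(1-z)\mu_u}$ form a martingale of mean one. Hence $\mathbb E z^{Z_1+\dots+Z_{t+1}}=e^{-(1-z)k\rho_t}$, so $Z_1+\dots+Z_{t+1}$ has law $\mathrm{Poi}(k\rho_t)$. ∎

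### B. Feature of the Greedy Policy

Let $c_t(u)=\omega_0$ if $t\le u$, and $c_t(u)=\omega_0(1-\lambda^u)$ if $t>u$.

**Lemma 3** (beliefs)**.** *Assume the equilibrium start, $t\ge2$ and $X^g_{t-1}=j$. In slot $t$ greedy senses $j$ channels of belief $p_{11}$ and $k-j$ channels with beliefs in $[c_t(q),\omega_0]$. At least $\min(s,k-j)$ of the latter have belief at least $c_t(q+1)$.*

*Proof.* The $j$ good channels are kept. Each of the other $n-j$ channels either has never been sensed, or was bad when last sensed, in some slot $t-u$. Call $u$ its age, with $u=\infty$ in the first case. Its belief is $\omega_0(1-\lambda^u)\le\omega_0$. Finite ages are less than $t$, so a channel of age at least $u$ has belief at least $c_t(u)$.

Exactly $k-j$ channels have age $1$, and at most $k$ have any other given finite age. So for $u\ge1$, at least $n-ku$ channels have age greater than $u$. In particular, at least $s$ have age at least $q+1$. Also at least $k-j$ have age at least $q$: take $u=q-1$ if $q\ge2$, while the case $q=1$ is trivial. Greedy selects the best $k-j$ of the $n-j$ channels. ∎

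**Lemma 4** (binomial bounds)**.** *From the equilibrium start,*
$$\mathrm{Bin}(k,\theta_t)\preceq X_t^g\preceq\mathrm{Bin}(k,\bar\theta_t),\qquad \bar\theta_t=\min\Big\{t\omega_0,\ \frac{\omega_0}{p_{10}+\omega_0}\Big\}.$$

*Proof.* Both bounds are equalities for $t=1$. We proceed by induction.

*Part 1: lower bound.* Put $a=c_t(q)$ and $\xi=c_t(q+1)-c_t(q)$. By Lemma 3, given a history with $X^g_{t-1}=j$, the variable $X^g_t$ dominates a sum of $k$ independent Bernoulli variables. Of these, $j$ have parameter $p_{11}$, $\min(s,k-j)$ have parameter $a+\xi$, and the rest have parameter $a$. This sum is stochastically nondecreasing in $j$, since $p_{11}\ge a+\xi$.

Let $b_t=a+\sigma\xi$. Lemma 9 in the Appendix now shows that, whenever $\theta p_{11}\ge(1-\theta)\xi$,
$$X^g_{t-1}\succeq\mathrm{Bin}(k,\theta)\quad\Longrightarrow\quad X^g_t\succeq\mathrm{Bin}\big(k,\ p_{11}\theta+b_t(1-\theta)\big).\tag{3}$$
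The condition holds for $\theta=\theta_{t-1}$, because $\xi\le\omega_0\lambda^q\le\theta_{t-1}p_{11}$.

In the cases $t\le q$, $t=q+1$ and $t\ge q+2$, the quantity $b_t/\omega_0$ equals respectively
$$1,\qquad 1-\lambda^q+\sigma\lambda^q,\qquad 1-\lambda^q+\sigma\lambda^q(1-\lambda).$$
In each case (1) gives
$$b_t=(1-\omega_0)(\rho_t-\lambda\rho_{t-1})=p_{10}\rho_{t-1}+\frac{\rho_t-\rho_{t-1}}{1+\gamma}.\tag{4}$$
Since $\gamma\le\rho_{t-1}\le\rho_t$, it follows that
$$p_{11}\theta_{t-1}+b_t(1-\theta_{t-1})=\theta_{t-1}+\frac{\rho_t-\rho_{t-1}}{(1+\gamma)(1+\rho_{t-1})}\ge\theta_{t-1}+\frac{\rho_t-\rho_{t-1}}{(1+\rho_t)(1+\rho_{t-1})}=\theta_t .$$

*Part 2: upper bound.* By Lemma 3 and $p_{11}\ge\omega_0$, if $X^g_{t-1}\preceq\mathrm{Bin}(k,\theta)$ then $X_t^g\preceq\mathrm{Bin}(k,p_{11}\theta+\omega_0(1-\theta))$. The map $\theta\mapsto p_{11}\theta+\omega_0(1-\theta)$ is nondecreasing, is at most $\theta+\omega_0$, and fixes $\omega_0/(p_{10}+\omega_0)$. So it sends $\bar\theta_{t-1}$ to at most $\bar\theta_t$. ∎

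**Lemma 5** (arbitrary start)**.** *For all initial beliefs and every $\pi$, as $t\to\infty$,*
$$R^\pi_t\le\mathbb Ef(\mathrm{Poi}(k\rho_\infty))+o(1),\qquad R^g_t\ge\mathbb Ef(\mathrm{Bin}(k,\theta_\infty))-o(1).$$

*Proof.* The law of the channels has a bounded density with respect to the stationary law, and this density depends only on the states in slot $1$. We may therefore reweight the variables $N_{i,I}$ with $1\in I$ and leave all the others unchanged. Expose the reweighted variables before slot $1$. The proof of Lemma 2 then bounds $X^\pi_t$ by a $\mathrm{Poi}(k\rho_t)$ variable, unless some $N_{i,I}>0$ with $I\supseteq[1,t]$. By (2), this exception has probability $O(\nu(t-1))=o(1)$.

For greedy, all beliefs are at least $p_{01}$ from slot $2$ on, so $X^g_{q+1}\succeq\mathrm{Bin}(k,p_{01})$. For $t\ge q+2$, a channel never sensed has belief at least $\tau^{t-1}(0)\ge c_t(q+1)$. Hence the lower bounds in Lemma 3 remain valid, and so does (3). Here $\xi=p_{01}\lambda^q$ and, by (4), $b_t=p_{10}\rho_\infty\in[p_{01},p_{11}]$. The condition for (3) holds whenever $\theta\ge p_{01}$, and the recursion preserves this inequality. Its iterates converge to the fixed point $\theta_\infty$. ∎

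## IV. Price of Greed for Standard Reward Functions

We first state the main theorem, then prove three lemmas from which it follows. Define
$$\Lambda(F)=\sup_{\rho>0}\frac{\mathbb Ef(\mathrm{Poi}(k\rho))}{\mathbb Ef\big(\mathrm{Bin}(k,\frac{\rho}{1+\rho})\big)},\qquad B_{k,r}=\frac{k^r}{k(k-1)\cdots(k-r+1)},\qquad B_{k,0}=1.$$

**Theorem 1.** *Let $F$ be a standard reward.*

*(a) From the equilibrium start, for every policy $\pi$ and all weights $w_1,\dots,w_T\ge0$,*
$$\sum_{t=1}^Tw_tR_t^\pi\le\Lambda(F)\sum_{t=1}^Tw_tR^g_t .$$
*No smaller constant is valid for all $n,p_{01},p_{11},T$ and weights.*

*(b) Let $r=\min\{j:f(j)>0\}$ and $m=\min\{j:f(j)=f(k)\}$. For $0<\beta\le1$,*
$$\beta^2B_{k,r}\le P_\beta(F)\le\Lambda(F),\qquad B_{k,r}\le P_{\rm av}(F)\le\Lambda(F),\qquad\Lambda(F)\le\Big(1+\frac1{2k}\Big)B_{k,m}.$$

**Lemma 6.** *For $1\le j\le k$ and $\rho>0$,*
$$\Pr(\mathrm{Poi}(k\rho)\ge j)\le\Big(1+\frac1{2k}\Big)B_{k,j}\,\Pr\Big(\mathrm{Bin}\big(k,\tfrac\rho{1+\rho}\big)\ge j\Big).$$

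*Proof.* The two probabilities are a gamma integral and a beta integral. After the substitution $\theta=x/(1+x)$ in the latter, they read
$$\frac{k^j}{(j-1)!}\int_0^\rho x^{j-1}e^{-kx}\,dx\qquad\text{and}\qquad\frac{k(k-1)\cdots(k-j+1)}{(j-1)!}\int_0^\rho\frac{x^{j-1}}{(1+x)^{k+1}}\,dx.$$
It suffices to show that $e^{-kx}(1+x)^{k+1}\le1+\frac1{2k}$. The left side is largest at $x=1/k$. With $y=1/(k+1)$, and using $2^i\ge i+1$, its logarithm there is
$$\sum_{i\ge1}\frac{y^i}{i+1}\le\sum_{i\ge1}\frac{(1-2^{-i})y^i}{i}=\ln\frac{1-y/2}{1-y}=\ln\Big(1+\frac1{2k}\Big).\qquad∎$$

**Lemma 7.** *For each $\rho>0$ there is a sequence of instances with the equilibrium start, slots $T$ and policies $\pi$ along which*
$$\liminf R_T^\pi\ge\mathbb Ef(\mathrm{Poi}(k\rho)),\qquad\limsup R^g_T\le\mathbb Ef\big(\mathrm{Bin}(k,\tfrac\rho{1+\rho})\big).$$

*Proof.* Let $\varepsilon\to0$ and take
$$\lambda=1-\varepsilon,\quad\omega_0=\rho\varepsilon,\quad L=\lceil\varepsilon^{-4/3}\rceil,\quad\ell=\lceil\varepsilon^{-1/2}\rceil,\quad n=kL,\quad T=L+\ell+1.$$
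Since $\omega_0/(p_{10}+\omega_0)\to\rho/(1+\rho)$, Lemma 4 gives the claim for greedy.

The policy $\pi$ senses each channel once in slots $1,\dots,L$. Call the channels found good *candidates*. Their expected number is $kL\omega_0=o(\ell)$, so with probability tending to one the policy can sense all of them again in the next $\ell$ slots. In slot $T$ it senses as many as possible of those found good twice.

Let $N$ be the number of candidates that are good in slot $L+1$. It is a sum of independent Bernoulli variables with parameters $\omega_0\tau^u(1)$, $1\le u\le L$, each occurring $k$ times. These parameters tend to zero uniformly, and their sum is
$$kL\omega_0^2+k\omega_0(1-\omega_0)\lambda(1-\lambda^L)/\varepsilon\longrightarrow k\rho .$$
So $N$ converges in law to $\mathrm{Poi}(k\rho)$. The probability that some candidate changes state between slots $L+1$ and $T$ is at most $\ell(p_{10}\mathbb EN+p_{01}kL\omega_0)\to0$. Therefore $X^\pi_T\ge\min(N,k)$ with probability tending to one. ∎

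**Lemma 8.** *With $r$ as in Theorem 1, $P_\beta(F)\ge\beta^2B_{k,r}$ and $P_{\rm av}(F)\ge B_{k,r}$.*

*Proof.* Both prices are at least $1$, so assume $r\ge1$. Fix $T\ge2$ and $\lambda\in(0,1)$, take $n=kT$ with the equilibrium start, and let $\omega_0\to0$.

By Lemma 4, $R^g_t\le f(r)\binom kr\bar\theta_t^{\,r}+f(k)\binom k{r+1}\bar\theta_t^{\,r+1}$. Hence, uniformly in $t$,
$$R_t^g\le(1+o(1))\,f(r)\,\omega_0^r\binom kr\min\Big\{t,\frac1{1-\lambda}\Big\}^r.\tag{5}$$

Split the channels into $T$ blocks of size $k$. The policy $\pi$ senses block $u$ in slot $u$ until it has seen at least $r$ good channels in total. It then includes $r$ of them in every remaining slot up to $T$.

For an $r$-set $A$ of channels from blocks $1,\dots,t-1$, consider the event that

- each channel in $A$ is good from its scheduled slot through slot $t$, and
- every other channel of these blocks is bad in its scheduled slot.

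These events are disjoint, and each implies $X^\pi_t\ge r$. Since $p_{11}\ge\lambda$, for $t\le T$ we get
$$R^\pi_t\ge(1-\omega_0)^{kT}f(r)\,\omega_0^r\,D_t,\tag{6}$$
where $D_t$ is the $r$-th elementary symmetric polynomial of $\lambda,\lambda^2,\dots,\lambda^{t-1}$, each listed $k$ times.

*Case 1: discounted reward.* As $\lambda\to1$, we have $D_t\to\binom{k(t-1)}r\ge k^r(t-2)^r/r!$ for $t\ge2$. Letting first $\omega_0\to0$ and then $\lambda\to1$ in (5) and (6) gives
$$P_\beta(F)\ge B_{k,r}\,\frac{\sum_{t=2}^T\beta^{t-1}(t-2)^r}{\sum_{t=1}^T\beta^{t-1}t^r}.$$
The fraction tends to $\beta^2$ as $T\to\infty$.

*Case 2: average reward.* Restart $\pi$ every $T$ slots, ignoring all earlier observations. By stationarity each period has the same expected reward. So (5) and (6) give
$$P_{\rm av}(F)\ge\frac{(1-\lambda)^r}{\binom kr}\cdot\frac1T\sum_{t=1}^TD_t .$$
The sequence $D_t$ is nondecreasing, and its limit is at least
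$$k^r\sum_{1\le u_1<\dots<u_r}\lambda^{u_1+\dots+u_r}=k^r\prod_{j=1}^r\frac{\lambda^j}{1-\lambda^j}.$$
Letting $T\to\infty$ and then $\lambda\to1$ yields $P_{\rm av}(F)\ge k^r/\big(r!\binom kr\big)=B_{k,r}$. ∎

We can now prove the theorem.

*Proof of Theorem 1.* Since $f$ is nondecreasing, Lemmas 2 and 4 give
$$R_t^\pi\le\mathbb Ef(\mathrm{Poi}(k\rho_t))\le\Lambda(F)\,\mathbb Ef(\mathrm{Bin}(k,\theta_t))\le\Lambda(F)R^g_t.$$
This proves the inequality in (a), and hence $P_\beta(F)\le\Lambda(F)$. Lemma 7, with all the weight on slot $T$, shows that the constant in (a) is best possible. Lemma 5 gives $P_{\rm av}(F)\le\Lambda(F)$, and Lemma 8 gives the lower bounds in (b). Finally,
$$f(x)=f(0)+\sum_{j=1}^m\big(f(j)-f(j-1)\big)\mathbf 1\{x\ge j\}$$
has nonnegative coefficients, and $B_{k,j}$ is nondecreasing in $j$. So Lemma 6 gives the bound on $\Lambda(F)$. ∎

**Remark.** The constant in (a) is approached by rewarding a single slot. The discounted price can be smaller than $\Lambda(F)$. For the linear reward it is $1$, by [3].

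**Corollary 1.** *The supremum of $P_{\rm av}(F)$ over all standard rewards of $k$ channels satisfies*
$$\frac{k^k}{k!}\le\sup_FP_{\rm av}(F)\le\Big(1+\frac1{2k}\Big)\frac{k^k}{k!}.$$
*It is therefore asymptotic to $e^k/\sqrt{2\pi k}$. The same holds for $P_1$.*

*Proof.* We have $B_{k,m}\le B_{k,k}=k^k/k!$, and the reward $F=\prod_i\omega_i$ has $r=k$. ∎

**Corollary 2.** *Let $F_r$ pay one unit when at least $r$ sensed channels are good, where $1\le r\le k$. Then*
$$B_{k,r}\le P_{\rm av}(F_r)\le\Big(1+\frac1{2k}\Big)B_{k,r}.$$
*If $k\to\infty$ and $r/\sqrt k\to c\in[0,\infty]$, then $P_{\rm av}(F_r)\to e^{c^2/2}$. In particular, the price tends to $1$ exactly when $r=o(\sqrt k)$. The same holds for $P_1$.*

*Proof.* Here $m=r$. Moreover, $\ln B_{k,r}=-\sum_{j<r}\ln(1-j/k)$ lies between $\frac{r(r-1)}{2k}$ and $\frac{r(r-1)}{2(k-r+1)}$. ∎

## V. Applications in Cognitive Radio Networks

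The guarantees in this section hold for every discount factor and horizon from the equilibrium start, and for the average reward from any start.

### A. Application 1

A secondary user senses $k$ channels and sends one packet if at least one is idle, so $F=1-\prod_i(1-\omega_i)$. This is the reward used in the counterexamples of [4], [6]. Its slope ratio over $[p_{01},p_{11}]$ is $((1-p_{11})/(1-p_{01}))^{k-1}$, so the known optimality conditions become more restrictive as $k$ grows.

Here $r=m=1$, and Theorem 1 shows that greedy earns at least $2k/(2k+1)$ of the optimum. This guarantee improves as $k$ grows.

### B. Application 2

The user senses $k$ channels and transmits on up to $m$ idle ones, so $f(j)=\min(j,m)$ with $1\le m\le k$. This is the model of [6].

**Corollary 3.** *For this reward, $\Lambda(F)\le1+m/k$. For every standard reward with concave $f$, both $P_\beta(F)$ and $P_{\rm av}(F)$ are at most $(1+\sqrt5)/2$.*

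*Proof.* Let $\psi(\mu)=\mathbb E\min(\mathrm{Poi}(\mu),m)$ and $Q(\mu)=\psi'(\mu)=\Pr(\mathrm{Poi}(\mu)<m)$. The ratio
$$-\frac{Q'(\mu)}{Q(\mu)}=\frac{\mu^{m-1}/(m-1)!}{\sum_{j<m}\mu^j/j!}$$
is nondecreasing, so $Q$ is log-concave, with $Q(0)=1$. This and Jensen's inequality give
$$\psi(\mu)=\int_0^\mu Q(x)\,dx\ge\int_0^\mu Q(\mu)^{x/\mu}\,dx\ge\mu\sqrt{Q(\mu)}.$$
Hence $1/\psi(\mu)-1/\mu$ is nondecreasing. For $\theta=\rho/(1+\rho)$ it follows that $1/\psi(k\theta)\le1/\psi(k\rho)+1/k$. As $\psi\le m$, we get $\psi(k\rho)\le(1+m/k)\psi(k\theta)$.

A concave function $h$ satisfies $h(x+N)\le h(x)+N(h(x+1)-h(x))$ for integers $N\ge0$, with equality for $N\in\{0,1\}$. So replacing an independent Bernoulli summand by a Poisson summand of the same mean cannot increase the expectation of $h$. Thus $\psi(k\theta)\le\mathbb E\min(\mathrm{Bin}(k,\theta),m)$, which proves the first claim.

Theorem 1 of [3] states that, for $p_{11}\ge p_{01}$, greedy maximizes $\sum_{t\le T}\beta^{t-1}\mathbb EX^\pi_t$ for all $T$, all $\beta\le1$ and all initial beliefs. Since $\frac mkj\le\min(j,m)\le j$ for $j\le k$, the finite-horizon ratio for $\min(j,m)$ is also at most $k/m$. Now $\min(1+m/k,\,k/m)\le(1+\sqrt5)/2$.

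Every concave nondecreasing $f\ge0$ on $\{0,\dots,k\}$ is a nonnegative combination of $1$ and the functions $\min(\cdot,m)$. Adding the finite-horizon inequalities proves the bound on $P_\beta$. From an arbitrary start they hold up to an error $o(T)$, by Lemma 5, which proves the bound on $P_{\rm av}$. ∎

### C. Application 3

The user transmits only if all $k$ sensed channels are idle, so $F=\prod_i\omega_i$. In [1], non-optimality for this reward is inferred from the failure of a sufficient condition. Theorem 1 proves it for every $k\ge2$ and measures the loss. The average price lies between $2$ and $2.5$ for $k=2$, and between $2755$ and $2894$ for $k=10$. Since $P_\beta(F)\ge\beta^2k^k/k!$, no fixed discount factor prevents an exponential loss.

The constant has a simple interpretation. When greedy holds $j$ idle channels, it searches with only $k-j$ sensors. The policy of Lemma 8 remembers the idle channels and keeps searching with all $k$. The product of the speed ratios $k/(k-j)$ over $j<k$ is $k^k/k!$.

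## VI. Conclusion

We have bounded the loss of the greedy policy for all standard rewards by comparing a Poisson law with a binomial law. The worst case is $k^k/k!$ up to a factor $1+\frac1{2k}$, while for concave rewards the loss is bounded by an absolute constant. Two questions remain open. One is whether the factor $1+\frac1{2k}$ can be removed from Corollary 1. The other is the finite-horizon price from arbitrary initial beliefs.

## Appendix A: Proof of Lemma 9

Fix $p,\theta\in[0,1]$ and $0\le a\le a+\xi\le1$. For real $x\ge0$ with fractional part $\{x\}$, let $e_1(x),e_2(x),\dots$ be the sequence consisting of $\lfloor x\rfloor$ ones, then $\{x\}$, then zeros.

Define $Y_k(x)$ as follows. Draw $J\sim\mathrm{Bin}(k,\theta)$. Then add $k$ independent Bernoulli variables, $J$ with parameter $p$ and the others with parameters $a+\xi e_l(x)$, $1\le l\le k-J$. Set $Y_0(x)=0$.

**Lemma 9.** *Suppose that $\theta p\ge(1-\theta)\xi$. Let $\sigma\in[0,1]$ and $\theta'=\theta p+(1-\theta)(a+\sigma\xi)$. Then $Y_k(k\sigma)\succeq\mathrm{Bin}(k,\theta')$.*

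*Proof.* For $\sigma=0$ the two laws are equal, so let $\sigma>0$. We show that for $k\ge1$ and $x\ge\sigma$,
$$Y_k(x)\succeq Y_{k-1}(x-\sigma)+Z,\tag{7}$$
where $Z$ is an independent Bernoulli variable with parameter $\theta'$. Applying (7) $k$ times, starting from $x=k\sigma$, proves the lemma.

Put $G_j(x)=\Pr(Y_{k-1}(x)\ge j)$. This function is nondecreasing in $x$. It is affine between consecutive integers, because only one Bernoulli parameter varies there.

Fix $j$. Write $J=J'+H$, with $J'\sim\mathrm{Bin}(k-1,\theta)$ and an independent Bernoulli variable $H$ of parameter $\theta$. With $M=\Pr(Y_k(x)\ge j\mid H=0)$, we have
$$\Pr(Y_k(x)\ge j)=\theta\big[pG_{j-1}(x)+(1-p)G_j(x)\big]+(1-\theta)M.\tag{8}$$
For $0\le y\le\min(1,x)$ define
$$v(y)=(a+\xi y)\,G_{j-1}(x-y)+(1-a-\xi y)\,G_j(x-y).$$
Then
$$\Pr(Y_{k-1}(x-\sigma)+Z\ge j)=\theta\big[pG_{j-1}(x-\sigma)+(1-p)G_j(x-\sigma)\big]+(1-\theta)v(\sigma).\tag{9}$$

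Call $y$ a *node* if $y\le x$ and $y$ equals $0$, $\{x\}$ or $1$. Both ends of $[0,\min(1,x)]$ are nodes. At a node, the sequence $y,e_1(x-y),e_2(x-y),\dots$ is a rearrangement of $e_1(x),e_2(x),\dots$. Given $J'$, the sum whose tail probability is $v(y)$ uses $k-J'$ terms of this sequence. The sum whose tail probability is $M$ uses its $k-J'$ largest terms. Hence $v(y)\le M$ at every node.

Choose consecutive nodes $y_0<y_1$ with $y_0\le\sigma\le y_1$. On $[y_0,y_1]$, each function $y\mapsto G_i(x-y)$ is affine, with some slope $-h_i\le0$. So $v$ is quadratic there, with leading coefficient $\xi(h_j-h_{j-1})$. Comparing $v$ with its chord gives
$$v(\sigma)\le M+\xi(h_{j-1}-h_j)(\sigma-y_0)(y_1-\sigma)\le M+\xi h_{j-1}(\sigma-y_0)\le M+\xi\Delta,$$
where $\Delta=G_{j-1}(x)-G_{j-1}(x-\sigma)\ge0$. Therefore (8) exceeds (9) by at least $\big(\theta p-(1-\theta)\xi\big)\Delta\ge0$, which proves (7). ∎
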